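# Learning with Maximum-Entropy Distributions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour and Schain (2001) proved that read-once DNF can be learned efficiently with statistical queries over a given α-bounded maximum-entropy distribution. We give a short, self-contained proof of this theorem. The expected second difference of the target in two of its literals is positive when they share a term, and is at most zero otherwise. Thresholding first and second differences therefore produces only complete terms of the target, and the hypothesis needs no pruning. The same observation proves their result for monotone read-$k$ DNF, now with a hypothesis that is itself a monotone read-$k$ DNF.

**Keywords:** PAC-learning, maximum entropy, statistical queries, read-once DNF

## 1. Introduction

In the PAC model (Valiant, 1984), the difficulty of learning read-once DNF depends on the distribution of the examples. Over arbitrary distributions the class is as hard as general DNF (Haussler et al., 1991). Over uniform and product distributions it can be learned efficiently, by finding the relevant literals and then grouping them into terms (Kearns, Li, & Valiant, 1994).

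Mansour and Schain (2001) showed that the attributes need not be independent. They considered the distribution of largest entropy with prescribed expectations of attributes and of pairs of attributes. Their main result (Theorem 19 there) is that read-once DNF is efficiently learnable with statistical queries when the parameters of this distribution are known and bounded. Building on Hancock and Mansour (1991), they also treated monotone read-$k$ DNF (Theorem 24 there).

Such distributions, also called Ising models, have recently received renewed attention. Chandrasekaran et al. (2026) and Feng et al. (2026) learn constant-depth circuits over them. These results require additional mixing or sampling conditions and give quasipolynomial time, so they do not imply the theorem of Mansour and Schain. The original proof is the only one we know of.

That proof places two literals in one term if falsifying one makes the influence of the other *vanish*. An approximate oracle cannot distinguish a vanishing influence from a small one, and this has several costs. Influences must be bounded from below twice, the second time for a restricted formula under a conditional distribution. Each pair must be tested in both orders, to keep literals of long terms out of short ones. Finally, the algorithm may build false terms, so a further phase must measure their error and prune them.

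We instead place two literals in one term if a second difference is *positive*. For literals of different terms this difference is nonpositive at every input, so that case needs no probability estimate. Within a term $T$, the expected first and second differences all equal a single number, the probability that $T$ is the only true term. Hence, once one literal of $T$ is well above the accuracy of the oracle, every decision about $T$ is correct. The conditional distributions, the second lower bound, the double test and the pruning phase all become unnecessary.

Several ingredients come from earlier work. The plan of finding literals and then testing pairs is due to Kearns, Li, and Valiant (1994). From Mansour and Schain we take the reweighting of examples by probability ratios, the interpretation of the first difference, and the bounds for short and long terms. We prove all that we use. Second differences were used by Jackson and Servedio (2006) to detect variables sharing a term of a random monotone DNF under the uniform distribution. What we add is the observation that for read-once DNF this test is exact under any weighting of the inputs, and can be made to return only whole terms.

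Section 2 fixes the model, and Section 3 proves the two properties of the distribution that we need. The main theorem is proved in Section 4. Section 5 treats monotone read-$k$ DNF.

## 2. Model and notation

### 2.1. Read-once DNF

The domain is $\{0,1\}^n$. A *literal* $a$ is a variable or a negated variable, and $\bar a$ is its negation. A *term* is a set of literals on distinct variables, identified with their conjunction. A DNF is a disjunction of terms. We regard all of these as $\{0,1\}$-valued functions. The empty term is $1$ and the empty disjunction is $0$.

A DNF is *read-$k$* if no variable occurs in more than $k$ terms, and *read-once* when $k=1$. It is *monotone* if it has no negated variables.

We write $\mathbf x\oplus a$ for $\mathbf x$ with the variable of $a$ flipped. For a term $S$, the input $\mathbf x\oplus S$ has all the variables of $S$ flipped, and $\mathbf x_{S\leftarrow1}$ has them set so that $S$ is true.

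### 2.2. Learning using statistical queries

Let $g$ be the target and $D$ the distribution. A statistical query (Kearns, 1993; Aslam & Decatur, 1994) consists of a real function $Q$, bounded by a constant, and an accuracy $\mu>0$. The answer is within $\mu$ of $E_D[Q(\mathbf x,g(\mathbf x))]$. Negative values of $Q$ can be avoided by adding a constant, and real values by rounding to within $\mu/2$ and asking for accuracy $\mu/2$.

Given $0<\epsilon<1$, a learning algorithm must output a hypothesis $h$ *in the target class* with $Pr_D(h\ne g)<\epsilon$. It is *efficient* if its running time, the time to evaluate its queries, and $1/\mu$ are polynomial in $n$ and $1/\epsilon$. Such an algorithm yields an efficient PAC algorithm that tolerates random classification noise (Kearns, 1993; Aslam & Decatur, 1994).

## 3. Bounded maximum-entropy distributions

An *MEM distribution* has the form
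$$D(\mathbf x)=Ae^{-\mathbf x^t\mathbf M\mathbf x-\mathbf w^t\mathbf x},$$
where $\mathbf M$ is a symmetric matrix with rows $\mathbf M_i$. It is *α-bounded* if $|\mathbf M_i\mathbf x|\le\alpha$ and $|w_i|\le\alpha$ for all $i$ and all $\mathbf x\in\{0,1\}^n$. As in Mansour and Schain (2001), $\alpha$ is a constant, and the learner is given $\mathbf M$, $\mathbf w$ and $\alpha$. From now on $D$ is such a distribution, and
$$p\overset{\text{def}}{=}\frac1{1+e^{3\alpha}}.$$

If $\mathbf x$ and $\mathbf y$ differ only in coordinate $i$, then
$$\left|\ln\frac{D(\mathbf x)}{D(\mathbf y)}\right|=|\mathbf M_i\mathbf x+\mathbf M_i\mathbf y+w_i|\le3\alpha.\tag{1}$$

Distributions with bounded ratios between neighbors are called smooth (Sakai, Takimoto, & Maruoka, 1999; Awasthi, Feldman, & Kanade, 2013). The following standard consequence of smoothness is Lemma 13 of Mansour and Schain.

**Lemma 1.** *Let $S$ be a term and $f$ a boolean function that does not depend on the variables of $S$. Then*
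$$p^{|S|}E_D[f]\le E_D[f\cdot S]\le(1-p)^{|S|}E_D[f].$$

**Proof:** Suppose $S=\{a\}$. The inputs satisfying $f$ split into pairs $\{\mathbf x,\mathbf x\oplus a\}$. By (1), the member satisfying $a$ carries a fraction between $p$ and $1-p$ of the probability of its pair. For general $S$, multiply $f$ by the literals of $S$ one at a time. □

## 4. Learning read-once DNF

### 4.1. First and second differences

For a literal $a$ and a real function $f$, let
$$\Delta_af(\mathbf x)\overset{\text{def}}{=}a(\mathbf x)\,\big(f(\mathbf x)-f(\mathbf x\oplus a)\big).$$
This is the amount by which $f$ drops when $a$ is made false. For literals $a,b$ on distinct variables, let
$$I(a)\overset{\text{def}}{=}E_D[\Delta_ag],\qquad I(a,b)\overset{\text{def}}{=}E_D[\Delta_b\Delta_ag].$$
Although these involve the labels of several inputs, they can be measured from single examples.

**Lemma 2.** *For any boolean target $g$, each of $I(a)$ and $I(a,b)$ is the expectation of one efficiently computable statistical query.*

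**Proof:** Let $S$ be $\{a\}$ or $\{a,b\}$. By definition, the quantity in question is
$$\sum_{\mathbf y:\,S(\mathbf y)=1}D(\mathbf y)\sum_{R\subseteq S}(-1)^{|R|}g(\mathbf y\oplus R).$$
Each input $\mathbf x$ occurs exactly once as $\mathbf y\oplus R$: we must have $\mathbf y=\mathbf x_{S\leftarrow1}$, and $R$ must be the set $R(\mathbf x)$ of literals of $S$ that are false at $\mathbf x$. The sum therefore equals
$$E_D\left[(-1)^{|R(\mathbf x)|}\,\frac{D(\mathbf x_{S\leftarrow1})}{D(\mathbf x)}\,g(\mathbf x)\right].$$
The ratio is at most $e^{6\alpha}$ by (1). It can be computed from $\mathbf M$ and $\mathbf w$, since $A$ cancels. □

For a term $T$ of $g$, let $U_T$ be the indicator that $T$ is true and all other terms of $g$ are false. The next lemma holds at every input and does not involve $D$.

**Lemma 3.** *Let $g$ be a DNF.*

1) *If the literal $a$ does not appear in $g$, then $\Delta_ag\le0$.*

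*Suppose instead that $a$ belongs to a term $T$ of $g$, and that its variable occurs in no other term.*

2) *We have $\Delta_ag=U_T$, and $\Delta_b\Delta_ag=U_T$ for every $b\in T\setminus\{a\}$.*
3) *If $b\notin T$ and $\bar b$ does not appear in $g$, then $\Delta_b\Delta_ag\le0$.*

**Proof:** 1) Making $a$ false cannot falsify any term.

2) Making $a$ false falsifies $T$ and leaves the other terms unchanged. So $g$ drops from $1$ to $0$ if $T$ was the only true term, and is otherwise unchanged. That is, $\Delta_ag=U_T$. For $b\in T$, the function $U_T$ is zero whenever $b$ is false, so $\Delta_bU_T=U_T$.

3) Making $b$ false leaves $T$ unchanged and cannot turn a false term true. Hence it cannot decrease $U_T$, and $\Delta_bU_T\le0$. □

### 4.2. The algorithm

**Theorem 4** (Mansour & Schain, 2001)**.** *Given an α-bounded MEM distribution, read-once DNF is efficiently learnable over it using statistical queries.*

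The algorithm is shown in figure 1. It uses two thresholds: a literal must pass $3\mu$ to start a term, but only $\mu$ to join one.

> **LearnReadOnce**$(\epsilon,\mathbf M,\mathbf w,\alpha)$
>
> Let $\lambda=\frac1p\ln\frac n\epsilon$ and $\mu=\epsilon p^\lambda/10$.
>
> 1. Estimate $Pr_D(g=0)$ with accuracy $\epsilon/4$. IF the estimate is below $3\epsilon/4$, RETURN $1$.
> 2. Obtain estimates $\hat I(a)$, $\hat I(a,b)$ of all the $I(a)$, $I(a,b)$ with accuracy $\mu$.
> 3. Let $P=\{b:\hat I(b)>\mu\}$. FOR each literal $a$ with $\hat I(a)>3\mu$, let
> $$T_a=\{a\}\cup\{b\in P\setminus\{a\}:\hat I(a,b)>\mu\}.$$
> 4. RETURN the disjunction $h$ of the distinct terms $T_a$.

*Figure 1.* Learning read-once DNF from first and second differences.

**Proof of Theorem 4:** If step 1 returns $1$, its error is $Pr_D(g=0)<\epsilon$. Otherwise $Pr_D(g=0)\ge\epsilon/2$, which we now assume. In particular, $g$ has no empty term, and so has at most $n$ terms.

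*Each $T_a$ is the term of $g$ containing $a$.* By Lemma 3(1), every literal in $P$ appears in $g$. Since $g$ is read-once, its negation does not. Let $\hat I(a)>3\mu$, and let $T$ be the term containing $a$. By Lemma 3(2), every $b\in T\setminus\{a\}$ satisfies
$$I(b)=I(a,b)=E_D[U_T]=I(a)>2\mu,$$
so $b\in T_a$. By Lemma 3(3), every $b\in P\setminus T$ satisfies $I(a,b)\le0$, so $b\notin T_a$. Thus $T_a=T$.

*Each term $T$ of $g$ with $|T|\le\lambda$ is found.* Let $f$ indicate that all the other terms are false. It does not depend on the variables of $T$, and $E_D[f]\ge Pr_D(g=0)\ge\epsilon/2$. For $a\in T$, Lemmas 3(2) and 1 give
$$I(a)=E_D[f\cdot T]\ge p^\lambda\epsilon/2=5\mu,$$
so $\hat I(a)>3\mu$.

It follows that $h$ is the read-once DNF obtained from $g$ by omitting some terms longer than $\lambda$. By Lemma 1 with $f=1$, each omitted term is true with probability at most $(1-p)^\lambda<e^{-p\lambda}=\epsilon/n$. Hence $Pr_D(h\ne g)<\epsilon$.

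By Lemma 2 the algorithm needs $O(n^2)$ queries, followed by polynomial work. Finally, $1/\mu=(10/\epsilon)(n/\epsilon)^c$ for the constant $c=\frac1p\ln\frac1p$. □

The simplification costs nothing in the exponent: $c$ is at most $2e^{3\alpha}(3\alpha+1)$, the value given by Theorem 15 and Corollary 17 of Mansour and Schain. The proof also applies to any distribution that satisfies (1) and has efficiently computable ratios between neighbors.

## 5. Learning monotone read-$k$ DNF

Let $k$ be a constant and $g$ a monotone read-$k$ DNF. By deleting redundant terms, we may assume that no term contains another. After step 1 of figure 1, we may also assume that $Pr_D(g=0)\ge\epsilon/2$. Then $g$ has at most $kn$ terms, none of them empty. In this section, let
$$\lambda=\frac1p\ln\frac{kn}\epsilon,\qquad\mu=\frac{\epsilon\,p^{(k+1)\lambda}}5.$$

Like Hancock and Mansour (1991), we enumerate small sets of variables and set them to zero. We use these sets to leave a variable in exactly one term, which Lemma 3 then recovers.

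### 5.1. Isolating a term

The following estimate is a variant of Lemma 21 of Mansour and Schain.

**Lemma 5.** *Let $S$ be a set of at most $\lambda$ variables. Form $Z$ by choosing a variable outside $S$ from each term of $g$ that meets $S$ but is not contained in $S$. With probability greater than $2\mu$, all variables of $S$ are $1$, all variables of $Z$ are $0$, and all terms not contained in $S$ are false.*

**Proof:** We have $|Z|\le k|S|$. Let $f$ indicate that all terms disjoint from $S\cup Z$ are false, so $E_D[f]\ge\epsilon/2$. By Lemma 1, with probability at least $p^{(k+1)\lambda}\epsilon/2>2\mu$, we have $f=1$ and the variables of $S\cup Z$ take the stated values. A term not contained in $S$ either meets $Z$ or is disjoint from $S\cup Z$. In both cases it is then false. □

For a set $\rho$ of variables, let $N_\rho$ indicate that they are all $0$, and let $g_\rho$ consist of the terms of $g$ disjoint from $\rho$. For distinct variables $a,b\notin\rho$, define
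$$I_\rho(a,b)\overset{\text{def}}{=}E_D[\Delta_b\Delta_a(N_\rho\, g)]=E_D[N_\rho\,\Delta_b\Delta_ag_\rho].$$
The equality holds because $N_\rho g=N_\rho g_\rho$ and $N_\rho$ does not depend on $a$ or $b$. By Lemma 2, with the label multiplied by $N_\rho(\mathbf x)$, one query estimates $I_\rho(a,b)$.

### 5.2. The algorithm

**Theorem 6.** *Given an α-bounded MEM distribution, monotone read-$k$ DNF is efficiently learnable over it using statistical queries, with a monotone read-$k$ DNF as the hypothesis.*

> **LearnReadK**$(k,\epsilon,\mathbf M,\mathbf w,\alpha)$
>
> 1. Perform step 1 of figure 1. Make all later estimates with accuracy $\mu$.
> 2. FOR each variable $a$ and each set $\rho$ of at most $k-1$ other variables, form the candidate
> $$C(a,\rho)=\{a\}\cup\{\text{variables }b\notin\rho\cup\{a\}:\hat I_\rho(a,b)>\mu\}.$$
> 3. Accept a candidate $C$ IF $|C|\le\lambda$ and the estimate of $Pr_D(C=1,\,g=0)$ is at most $\mu$.
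> 4. RETURN the disjunction of the distinct accepted candidates that are minimal under inclusion.

*Figure 2.* Learning monotone read-$k$ DNF.

**Proof:** We analyze the algorithm of figure 2. If a candidate $C$ contains a term of $g$, then $Pr_D(C=1,\,g=0)=0$. If it contains none and $|C|\le\lambda$, this probability exceeds $2\mu$ by Lemma 5. So a candidate of size at most $\lambda$ is accepted exactly when it contains a term of $g$.

Next, let $T$ be a term of $g$ with $|T|\le\lambda$, let $a\in T$, and choose $Z$ as in Lemma 5 for $S=T$. Each of the at most $k-1$ other terms containing $a$ contributes a variable to $Z$. Let $\rho$ consist of these variables. Then $T$ is the only term of $g_\rho$ containing $a$, and we apply Lemma 3 to $g_\rho$. For $b\notin T\cup\rho$ it gives $I_\rho(a,b)\le0$. For $b\in T\setminus\{a\}$ it gives
$$I_\rho(a,b)=Pr_D(N_\rho=1\text{ and }T\text{ is the only true term of }g)>2\mu,$$
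where the inequality follows from Lemma 5. Hence $C(a,\rho)=T$, and $T$ is accepted.

Since no term of $g$ contains another, the minimal accepted candidates are exactly the terms of $g$ of size at most $\lambda$. Their disjunction is a monotone read-$k$ DNF, and by Lemma 1 its error is at most $kn(1-p)^\lambda<\epsilon$. There are $O(n^{k+1})$ queries, and the running time and $1/\mu$ are polynomial in $n$ and $1/\epsilon$. □
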